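# When Profiling Solves the Hold-Up Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buyer makes a hidden investment in his valuation, at a convex cost whose scale he privately knows. A monopolist then sees a signal about that cost and names a price. Such profiling can eliminate hold-up when efficient investments vary continuously down to zero and signals may take a continuum of values. Under one condition on marginal cost and the type density, the first best is an equilibrium outcome and the analogue of the Bergemann–Brooks–Morris surplus triangle is attainable. When the good is worthless without investment and a regularity condition holds, the first best is attainable if and only if marginal cost is sufficiently elastic, with an explicit threshold. Below the threshold, even signals about the investment itself cannot deliver the first best. With uniform types and power costs, profiling can either give the seller the whole first-best surplus or sustain no trade at all.

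## 1 Introduction

A buyer who trains his staff on a vendor's product must recover that expense from the gap between his valuation and the price. The vendor sets the price after the expense is sunk and has every reason to close the gap. How far she can do so depends on what she knows about him.

With fixed valuations, Bergemann, Brooks and Morris (2015) (hereafter BBM) show that the seller's information can support efficient trade, with any division of the surplus that leaves her at least the uniform monopoly profit. Nguyen and Tan (2026) (hereafter NT) let the buyer invest first and give the seller a signal about his private investment cost, which they call profiling. In their model all types share one efficient investment. No signal then delivers the first best, and helping the buyer along the Pareto frontier destroys surplus. This leaves open whether information about a buyer's characteristics can ever solve hold-up.

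We study NT's problem with diminishing returns, so that different types have different efficient investments. We assume that these range continuously down to zero, and we allow a continuum of signals. The seller has no commitment, makes one offer, and sees nothing about the investment.

Theorem 1 shows that profiling can then remove the inefficiency. Its one condition says that the elasticity of marginal cost exceeds the elasticity of the density of efficient valuations by at least two. Every type can then be induced to invest efficiently and to trade. The seller's profit can be anything from the uniform monopoly profit to the whole first-best surplus. With no information or with full information, she would earn only the buyer's initial valuation.

The difference from NT lies in who makes a low price credible. There, only buyers who fail to invest can do so. Here, a high-cost buyer has a low valuation even when he invests efficiently. Each type is protected by being confused with the types below him, and in turn protects those above him.

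Our central result locates the limit of this mechanism when the good is worthless without investment. Suppose that, near zero, marginal cost behaves like $v^n$ and the distribution function of efficient valuations behaves like $\theta^\beta$. Under a monotonicity condition, Theorem 2 shows that the first best is attainable if and only if $n$ reaches an explicit threshold $n^*(\beta)$. The threshold does not move if the signal may also depend on the investment. Below it, provided $n<n_0\approx3.141$, profiling sustains no trade at all. For power costs and power distributions, Theorem 3 determines exactly how the first-best surplus can be divided.

**Related Literature.** NT is the closest work, and we take the profiling problem from it. They allow several investment options, provided that one option is efficient for all types and has the highest average return. They leave open private information about the return to investment, and signals about the investment choice. Our types can be read in the first way, and Theorem 2 addresses the second as far as efficiency is concerned.

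Gul (2001) studies hidden investment with a known cost. With a single offer, the seller's price distribution equals marginal cost and the gains from investment are dissipated. Efficiency emerges with frequent repeated offers. We borrow his price distribution for one of our signals. Lau (2008), Hermalin and Katz (2009) and Nguyen and Tan (2019) study information about the investment or its outcome. Krähmer (2024) shows that efficiency can arise when the buyer chooses a distribution of valuations at a suitable convex cost. Our efficient equilibria use one offer, deterministic investment, and exogenous data.

Our segments are built from unit-elastic demand, as in BBM and Condorelli and Szentes (2020). The unraveling we must overcome is that of Diamond (1971). Banerjee et al. (2024), Doval and Smolin (2024) and Augias, Ghersengorin and Barreto (2026) study how information distributes welfare across exogenous types. Our impossibility proof likewise weights buyers by their valuations.

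## 2 Model

**Primitives.** A seller (she) can supply one unit to a buyer (he) at no cost. Both are risk neutral. The buyer starts with valuation $L\ge0$ and may choose any $v\ge L$ at cost $c\,k(v)$, where
$$k(v)=\int_L^v m(x)\,dx$$
and $m:[L,\infty)\to[0,\infty)$ is continuous and strictly increasing.

We index the private cost $c$ by the efficient valuation $\theta$, which solves $c\,m(\theta)=1$. Type $\theta$ therefore pays $k(v)/m(\theta)$. Equivalently, he privately knows that spending $e$ yields the valuation $k^{-1}(m(\theta)e)$. The type has distribution $F$ on $[L,H]$, with $H<\infty$ and a density $f$ that is positive and continuous on $(L,H)$.

Efficiency requires the support to reach $L$. If it began at some $\theta_0>L$, a seller expecting efficient investment would never charge less than $\theta_0$, and types near $\theta_0$ would not recover their costs.

The buyer also knows a payoff-irrelevant trait $\omega$, uniform on $[0,1]$ and independent of $\theta$. It serves only to split the population into groups.

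**Profiling.** A signal structure assigns to each $(\theta,\omega)$ a distribution on a standard Borel space of signals. We speak of *monitoring* if the distribution may also depend on $v$. Monitoring is excluded unless we say otherwise.

**Timing.** The signal structure is public. The buyer learns $(\theta,\omega)$ and privately chooses $v$. The seller sees the signal and offers a price $p$, without loss at least $L$. The buyer accepts if $p\le v$.

**Equilibrium.** A pair $(u_B,u_S)$ of expected buyer and seller payoffs is *attainable* if it arises in some Bayes–Nash equilibrium under some signal structure. Seller optimality implies that, for almost every price $p$ she offers,
$$p\Pr(v\ge p\mid p)\ \ge\ y\Pr(v\ge y\mid p)\qquad\text{for all }y.\tag{OB}$$
Conversely, she is willing to follow price recommendations that satisfy (OB). The attainable set is convex, because different equilibria can be played in groups defined by $\omega$.

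The first-best surplus and the uniform monopoly profit under efficient investment are
$$W^*:=\mathbb E\Big[\theta-\frac{k(\theta)}{m(\theta)}\Big],\qquad \Pi^*:=\max_p\ p\,(1-F(p)).$$
Let $p^*$ be a maximizer. Total surplus equals $W^*$ exactly when $v=\theta$ and $p\le\theta$ almost surely.

## 3 Main Results

### 3.1 Attainable Payoffs

We start with the buyer. If type $\theta$ faces the price distribution function $G$, choosing $v$ gives him
$$U(v)=\int_L^v\Big[G(x)-\frac{m(x)}{m(\theta)}\Big]dx.\tag{1}$$
He is therefore willing to invest efficiently, and then always trades, if and only if
$$G(\theta)=1\quad\text{and}\quad\int_z^\theta\Big[G(x)-\frac{m(x)}{m(\theta)}\Big]dx\ge0\ \text{ for all }z\in[L,\theta].\tag{BIC}$$

At any optimal $v$, the right derivative of $U$ is nonpositive. If $v>L$, the left derivative is nonnegative. Since $G$ is nondecreasing, the probability of trade satisfies
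$$G(v)\le\frac{m(v)}{m(\theta)},\quad\text{with equality if }v>L.\tag{2}$$
In particular, $v\le\theta$. For $v>L$, dividing the inequality $U(v)\ge0$ by $vG(v)$ gives
$$\mathbb E\Big[\frac pv\,\Big|\,\theta,\omega,v,\ p\le v\Big]\le1-\sigma(v),\qquad\text{where }\sigma(v):=\frac{k(v)}{v\,m(v)}.\tag{3}$$
Whatever his type, a buyer who trades must on average keep at least the share $\sigma(v)$ of his valuation.

**Assumption 1.** *The function $\theta^2f(\theta)/m(\theta)$ is nonincreasing on $(L,H)$.*

For example, the assumption holds if $L=0$, types are uniform, and $k(v)=v^3$.

**Theorem 1.** *Under Assumption 1, a pair with $u_S\ge\Pi^*$ is attainable if and only if*
$$u_B\ge0\quad\text{and}\quad u_B+u_S\le W^*.$$
*Moreover, $\Pi^*\le W^*$, and the first best is attainable with seller profit $u_S$ if and only if $\Pi^*\le u_S\le W^*$.*

This is BBM's triangle for the efficiently invested market, with surplus measured net of investment costs. Along its efficient edge, surplus moves from the seller to the buyer one for one, and investment does not change. Subsection 3.2 constructs the signals.

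When Assumption 1 fails, there may be too few low types to protect the high ones. To measure this, define for $b\ge0$
$$\Psi(x,b):=\frac{b+2}{b+1}\,x+\Big(\frac{bx}{b+1}\Big)^{b+2}.$$
Let $\lambda(b)$ be the unique root in $(0,1)$ of $\Psi(\cdot,b)=1$, and let
$$n^*(b):=\frac{\lambda(b)}{1-\lambda(b)}.\tag{4}$$
By Lemma 1 in Appendix A, $n^*$ is continuous, tends to infinity, and satisfies $1<n^*(b)<b+1$ for $b>0$. Write
$$T_y:=\{0<v\le y,\ p\le v\}$$
for the event that a buyer with a positive valuation of at most $y$ trades.

**Proposition 1.** *Fix any equilibrium, with or without monitoring, and any $y>0$ and $b\ge0$. If $\mathbb E[v^{-b}\mathbf 1_{T_y}]<\infty$, then*
$$\mathbb E\Big[v^{-b}\Big(\frac pv-\lambda(b)\Big)\mathbf 1_{T_y}\Big]\ge0.\tag{SH}$$
*The inequality is strict if $b=0$ and $\Pr(T_y)>0$.*

*Proof.* A zero price satisfies (OB) only if $v=0$ almost surely, so $p>0$ on $T_y$. Fix a price $p$ at which (OB) holds and $\Pr(T_y\mid p)>0$. Let $s=p/v$.

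For $t\in(0,1)$, (OB) gives $\Pr(v\ge p/t\mid p)\le t\Pr(v\ge p\mid p)$. Deleting the buyers with $v>y$ either makes the left side zero or removes the same mass from both probabilities. Hence
$$\Pr(s\le t\mid p,T_y)\le t.\tag{5}$$
Thus $s$ first-order stochastically dominates the uniform distribution on $[0,1]$.

Let $\lambda=\lambda(b)$, $\alpha=b\lambda/(b+1)$ and $\varphi(s)=s^b(s-\lambda)$. The function $\varphi$ decreases on $[0,\alpha]$ and increases on $[\alpha,1]$. So $\varphi(\max\{s,\alpha\})$ is nondecreasing and at most $\varphi(s)$. By (5),
$$\mathbb E[\varphi(s)\mid p,T_y]\ge\int_0^1\varphi(\max\{t,\alpha\})\,dt=\frac1{b+2}-\frac{\lambda}{b+1}-\frac{\alpha^{b+2}}{b+2}=\frac{1-\Psi(\lambda,b)}{b+2}=0.$$
Now $p^{-b}\varphi(s)=v^{-b}(p/v-\lambda)$, which is integrable on $T_y$ by hypothesis. Multiplying by $p^{-b}$ and integrating over $p$ gives (SH).

Finally, $s\ge p/y$ on $T_y$, so (5) is strict for $t<p/y$. Therefore $\mathbb E[s\mid p,T_y]>1/2=\lambda(0)$. ∎

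We call (SH) the *share constraint*. It puts a floor under a weighted average of the seller's share $p/v$, whereas (3) puts a ceiling on that share. Taking $b=0$ and $y=H$ gives a first consequence.

**Corollary 1.** *Suppose $L=0$ and $\sigma\ge1/2$ on $(0,H]$, as holds when $m$ is concave. Then $(0,0)$ is the only attainable pair, for every $F$.*

Positive values of $b$ give an exact threshold for the following class.

**Assumption 2.** *$L=0$, and there are $n,\beta>0$ such that $m(v)/v^n$ is nondecreasing and $f(\theta)/\theta^{\beta-1}$ is nonincreasing, each with a finite positive limit at zero.*

The assumption allows any polynomial marginal cost with nonnegative coefficients and no constant term. It also allows uniform, truncated gamma and truncated Weibull types. Let $n_0\approx3.141$ be the unique solution of $n=(1+1/n)^{n+1}$.

**Theorem 2.** *Suppose Assumption 2 holds.*

1. *If $n\ge n^*(\beta)$, the first best is attainable. If in addition $m(v)=v^n$, then $(0,W^*)$ is attainable.*
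2. *If $n<n^*(\beta)$, the first best is unattainable, even with monitoring.*
3. *If $n<n^*(\beta)$ and $n<n_0$, then $(0,0)$ is the only attainable pair. If $n>n_0$, some attainable pair has positive total surplus.*

The theorem has two implications. First, monitoring does not enlarge the set of these markets in which efficiency is possible. A monitor can punish a buyer who deviates, but cannot make the seller leave enough surplus to cover the investment. Whenever she can be made to leave enough, profiling can also provide the right marginal incentives.

Second, the failure of efficiency is often total. If $\beta\le2$, then $n<n^*(\beta)$ implies $n<3<n_0$, so the highest attainable surplus is either $W^*$ or zero. When the density is finite and positive at zero, $\beta=1$ and $\lambda(1)$ solves $\lambda^3+12\lambda=8$. The threshold is then $n^*(1)\approx1.812$.

We now compare these outcomes with the two benchmark policies in NT.

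**Perfect profiling.** If the seller observes $\theta$, the two parties play Gul's one-offer game type by type. Her profit is $L$ in every equilibrium, and one equilibrium has payoffs $(0,L)$ (Lemma 2).

**Ban on profiling.** If she observes nothing, her profit is again $L$ in every equilibrium (Lemma 2).

When $L=0$, both policies therefore close the market. So does any signal with finitely many values (Lemma 3). Yet under part 1 of Theorem 2, a noisy continuous signal supports the first best.

### 3.2 Attaining the Payoffs

All our signals are price recommendations. We use two families.

The first consists of *ratio rules*. Let $P$ be continuous, nonnegative and nondecreasing on $[L,H]$, and positive on $(L,H]$. The recommendation for type $\theta$ has distribution function
$$G_\theta(p)=P(p)/P(\theta),\qquad p\in[L,\theta].$$

**Proposition 2.**

*(a) If $y\int_y^Hf(\theta)/m(\theta)\,d\theta$ is nonincreasing on $(L,H)$, the ratio rule with $P=m$ attains $(0,W^*)$.*

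*(b) If $\theta^2f(\theta)/m(\theta)$ is nonincreasing on $(L,p^*]$, some ratio rule attains $(W^*-\Pi^*,\Pi^*)$.*

In part (a), each type faces Gul's price distribution. In Gul's game the buyer must randomize his investment to make those prices optimal, which wastes surplus. Here the seller's uncertainty comes from the population of types, so everyone can invest efficiently. Part (b) uses a continuous version of BBM's buyer-optimal segmentation. The new point is that it also satisfies (BIC).

Both hypotheses are weaker than Assumption 1. For example, take $L>0$, uniform types and quadratic cost, so that $m(v)=v-L$. Then (a) applies when $H\le(1+e^2)L$, and (b) applies when $H\le4L$.

#### Proof of Proposition 2

If $P/m$ is nonincreasing on $(L,H]$, then $G_\theta(x)\ge m(x)/m(\theta)$ on $(L,\theta]$, so (BIC) holds.

Under efficient investment, the joint law of price and type is $dP(p)\,[f(\theta)/P(\theta)]\,d\theta$ on $\{p\le\theta\}$, where $dP$ includes an atom $P(L)$ at $L$. Let
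$$Z(y):=\int_y^H\frac{f(\theta)}{P(\theta)}\,d\theta.$$
Every buyer accepts the recommended price, so only upward deviations matter. Hence (OB) holds if $yZ(y)\le pZ(p)$ for $dP$-almost every $p$ and all $y>p$. The seller's profit is $\int pZ(p)\,dP(p)$.

For (a), the hypothesis gives this inequality. It extends to $p=L$ by continuity when $m(L)>0$. By (1) every type earns zero, so the seller earns $W^*$.

For (b), Lemma 4 provides a function $P$ such that $P/m$ is nonincreasing, $P(H)=\Pi^*$, and $yZ(y)\le1$ with equality $dP$-almost everywhere. The seller obeys and earns $\int dP=\Pi^*$. ∎

The second family consists of *markdown rules*. A buyer who is meant to choose $v$ is assigned the price $vs$, where $s$ is an independent draw from a distribution $\Gamma$ on $(0,1]$. For $b>0$ and $r\in[n^*(b),b+1]$, define $a\in[0,1)$ by
$$a^{b+1}=\frac{b+1-r}{rb}.$$
Let $\Gamma_{r,b}$ have an atom of size $ra^{b+1}$ at $a$ and density $rs^b$ on $(a,1]$. Its total mass is $r(1+ba^{b+1})/(b+1)=1$.

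**Proposition 3.** *Let $b>0$, $r\in[n^*(b),b+1]$ and $\Gamma=\Gamma_{r,b}$.*

*(a) For all $t\in[0,1]$, $\int_t^1[\Gamma(s)-s^r]\,ds\ge0$. Equality holds at $t=0$ if $r=n^*(b)$.*

*(b) Suppose valuations have density $v^{b-1}g(v)$, not necessarily normalized, where $g\ge0$ is nonincreasing on $(0,\infty)$. Then the markdown rule satisfies (OB).*

When $g$ is constant and $a>0$, demand after the recommendation $p$ is unit elastic up to $p/a$ and zero beyond it. The rule thus confuses each buyer only with buyers whose valuations are within a fixed factor of his own. At $r=n^*(b)$ this demand curve attains the bound in the proof of Proposition 1, which is why the construction and the impossibility result meet.

#### Proof of Proposition 3

**Buyer incentives.** For $t\ge a$, the inequality $b\ge r-1$ gives
$$1-\Gamma(t)=r\int_t^1s^b\,ds\le r\int_t^1s^{r-1}ds=1-t^r.$$
The integrand in (a) is therefore nonnegative on $[a,1]$, and it is nonpositive on $[0,a)$. It remains to check $t=0$. There the integral equals $r/(r+1)-\bar s$, where $\bar s$ is the mean of $\Gamma$:
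$$\bar s=\frac{r\,[1+(b+1)a^{b+2}]}{b+2}.$$
Put $\alpha=rb/[(r+1)(b+1)]$. Substituting the definition of $a$ yields
$$\frac r{r+1}-\bar s=\frac{r(b+1-r)}{(r+1)(b+2)}\Big(1-\frac a\alpha\Big),\qquad \alpha\,(\alpha^{b+1}-a^{b+1})=\Psi\Big(\frac r{r+1},b\Big)-1.$$
Since $r\ge n^*(b)$, the second identity gives $a\le\alpha$, with equality if $r=n^*(b)$. The first identity then proves (a).

**Seller incentives.** Substituting $v=p/s$, the joint measure of $(p,s)$ is
$$p^{b-1}g(p/s)\,dp\,\nu(ds),\qquad\text{where }\nu(ds):=s^{-b}\,\Gamma(ds).\tag{6}$$
The mass $\nu((0,t])$ is zero for $t<a$ and equals $rt$ for $t\in[a,1]$. Given $p$, the law of $s$ is $\nu$ reweighted by $g(p/s)$, which is nondecreasing in $s$. Therefore
$$\Pr(s\le t\mid p)\le\nu((0,t])/r\le t.$$
Raising the price to $p/t$ earns $(p/t)\Pr(s\le t\mid p)\le p$. Lowering it cannot help, since every buyer accepts $p$. ∎

## 4 Dividing the First-Best Surplus

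Efficiency can survive after Assumption 1 fails, but the buyer may then be unable to receive his full BBM share. For power costs and power distributions we obtain the exact range.

**Theorem 3.** *Let $L=0$, $m(v)=v^n$ and $F(\theta)=\theta^\beta$ on $[0,1]$, with $n\ge n^*(\beta)$. The first best is attainable with seller profit $u_S$ if and only if*
$$\frac{\beta}{\beta+1}\,\big(\min\{n,\beta+1\}\big)^{-1/\beta}\ \le\ u_S\ \le\ W^*=\frac{n}{n+1}\cdot\frac{\beta}{\beta+1}.$$

In this family $\Pi^*=\frac{\beta}{\beta+1}(\beta+1)^{-1/\beta}$. The lower bound equals $\Pi^*$ exactly when $n\ge\beta+1$, which is Assumption 1. Within the family, that assumption is thus necessary as well as sufficient for the conclusion of Theorem 1.

The extra profit has a simple source. A price is credible only if enough buyers who receive it have valuations just above it. But a buyer who is too often charged nearly his valuation prefers to invest less. This limits how many buyers can be offered low prices.

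For uniform types and $m(v)=v^n$, Theorems 2 and 3 combine as follows.

| Elasticity of marginal cost | Highest attainable surplus | Seller profits consistent with the first best |
|---|---|---|
| $n<n^*(1)\approx1.812$ | $0$ | none |
| $n^*(1)\le n<2$ | $W^*$ | $[\,1/(2n),\ W^*\,]$ |
| $n\ge2$ | $W^*$ | $[\,1/4,\ W^*\,]$ |

#### Proof of Theorem 3

**Necessity.** Fix a first-best equilibrium. Since $u_B\ge0$, we have $u_S\le W^*$. Since the seller can always charge $p^*$, we have $u_S\ge\Pi^*$.

Let $s=p/\theta$ and $\tau\in(0,1)$. By (5),
$$\mathbb E[(s-\tau)^+\mid p]\ge\frac{(1-\tau)^2}2.$$
By (BIC) and $n>1$,
$$\mathbb E[(s-\tau)^+\mid\theta]\le\int_\tau^1(1-t^n)\,dt\le\frac{n(1-\tau)^2}2.$$
If $p\le y$ and $s>\tau$, then $\theta<y/\tau$. Hence
$$\frac{(1-\tau)^2}2\Pr(p\le y)\le\mathbb E\big[(s-\tau)^+\mathbf 1_{\{\theta<y/\tau\}}\big]\le\frac{n(1-\tau)^2}2F(y/\tau).$$
Letting $\tau\to1$ gives $\Pr(p\le y)\le nF(y)$. Therefore
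$$u_S=\mathbb E[p]\ge\int_0^{n^{-1/\beta}}(1-ny^\beta)\,dy=\frac\beta{\beta+1}\,n^{-1/\beta}.$$
Together with $u_S\ge\Pi^*$, this is the stated lower bound.

**Sufficiency.** Theorem 2 gives the upper endpoint. By convexity it suffices to attain the lower one. Let $r=\min\{n,\beta+1\}$ and $\bar p=r^{-1/\beta}<1$.

Add fictitious buyers by extending the density $\beta\theta^{\beta-1}$ to $(0,\infty)$, and apply the markdown rule $\Gamma_{r,\beta}$ with $v=\theta$. By Proposition 3 and $r\le n$, both (BIC) and (OB) hold. By (6), prices have density $r\beta p^{\beta-1}$, so those in $(0,\bar p]$ have total mass one.

The real buyers also have mass one. The real buyers with prices above $\bar p$ therefore have the same mass as the fictitious buyers with prices at most $\bar p$. Give each of the former an independent draw from the price distribution of the latter, and discard all fictitious buyers.

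This only lowers the prices that real buyers face, so (BIC) still holds. After each recommendation $p\le\bar p$, it replaces valuations above $1$ by an equal mass of valuations in $(\bar p,1]$. Demand at $p$ is unchanged and demand at higher prices does not rise, so (OB) still holds. The seller earns
$$\int_0^{\bar p}p\,r\beta p^{\beta-1}dp=\frac{\beta}{\beta+1}\,\bar p.\qquad∎$$

## 5 A Small Initial Valuation

The contrast in Theorem 2 does not depend on the good being exactly worthless without investment. Start from Assumption 2 with $m(v)=v^n$, and give every buyer the valuation $\ell\in(0,H)$ for free. Choosing $v\ge\ell$ now costs $[k(v)-k(\ell)]/m(\theta)$, and the efficient valuation is $\max\{\theta,\ell\}$.

**Proposition 4.** *In this economy, if $n\ge n^*(\beta)$, the first best is attainable for every $\ell$. If $n<\min\{n^*(\beta),n_0\}$, there are $K,\delta>0$, independent of $\ell$, such that every attainable pair satisfies $u_B+u_S\le K\ell^\delta$.*

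#### Proof of Proposition 4

For the first claim, take the first-best recommendations of Theorem 2 and raise every price below $\ell$ to $\ell$. Price distribution functions are unchanged on $[\ell,\infty)$, so $\max\{\theta,\ell\}$ is optimal for the buyer. Posteriors after recommendations above $\ell$ are also unchanged. The recommendation $\ell$ pools former recommendations $p\le\ell$, after each of which any price above $\ell$ earned at most $p$. Charging $\ell$, which everyone accepts, is therefore optimal.

For the second claim, Lemma 1 gives $n<n^*(\min\{\beta,n\})$. By continuity, choose $0<b<b'<\min\{\beta,n\}$ with $n<n^*(b)$. Define $\eta>0$ by $2\eta=\lambda(b)-n/(n+1)$.

Fix an equilibrium. Let $A$ and $B$ be the probabilities of trade with $v<\ell/\eta$ and with $v\ge\ell/\eta$, respectively. By the argument for (2), a buyer trades with probability at most $\min\{1,(v/\theta)^n\}\le(v/\theta)^{b'}$. Hence
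$$A\le(\ell/\eta)^{b'}\,\mathbb E[\theta^{-b'}],$$
and the expectation is finite because $b'<\beta$. For $v\ge\ell/\eta$, the argument for (3) bounds the conditional mean of $p/v$ by
$$1-\frac{k(v)-k(\ell)}{v\,m(v)}=\frac{n+(\ell/v)^{n+1}}{n+1}\le\lambda(b)-\eta.$$
Proposition 1 uses only (OB), so it applies here. With $y=H$ it gives $\eta H^{-b}B\le\ell^{-b}A$. Total surplus is at most $H(A+B)$, which proves the claim with $\delta=b'-b$. ∎

## 6 Concluding Remarks

When buyers differ in how much they should invest, a seller's uncertainty about their types can protect their investments at no social cost. Under Assumption 1 this restores BBM's surplus triangle. Under Assumption 2 a single inequality decides whether the first best is attainable, and access to investment data does not change the answer.

As in BBM and NT, attainability refers to some equilibrium. When $L=0$, a no-trade equilibrium exists under every signal structure. We have not characterized all inefficient payoffs with $u_S<\Pi^*$, and Theorem 2 does not say whether trade is possible in the boundary case $n=n_0<n^*(\beta)$. An exact efficiency condition for arbitrary costs and distributions also remains open.

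## A Appendix: Supporting Results

**Lemma 1.** *The function $\lambda$ is well defined and continuous, with $\lambda(0)=1/2$ and $\lambda(b)\to1$ as $b\to\infty$. For $b>0$, $1<n^*(b)<b+1$. For $n>0$, the sign of $n-n^*(n)$ is the sign of $n-n_0$.*

*Proof.* The function $\Psi$ is continuous, is strictly increasing in $x$, and satisfies $\Psi(0,b)=0$ and $\Psi(1,b)>1$. This gives existence, uniqueness and continuity. We have $\Psi(x,0)=2x$, and $\Psi(x,b)\to x$ as $b\to\infty$ for each $x<1$. These facts give the value at zero and the limit. For $b>0$,
$$\Psi\Big(\frac12,b\Big)<\frac{b+2}{2(b+1)}+\frac b{2(b+1)}=1<\Psi\Big(\frac{b+1}{b+2},b\Big),$$
which gives the bounds on $n^*$. Finally, $n-n^*(n)$ has the sign of
$$\Psi\Big(\frac n{n+1},n\Big)-1=\Big(\frac n{n+1}\Big)^{2(n+2)}-\frac1{(n+1)^2}.$$
This is the sign of $n-(1+1/n)^{n+1}$, which is strictly increasing in $n$ and vanishes at $n_0$. ∎

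**Lemma 2.** *Under perfect profiling or a ban, $u_S=L$ in every equilibrium. Perfect profiling has an equilibrium with payoffs $(0,L)$.*

*Proof.* The arguments follow Diamond (1971) and Gul (2001). Consider the buyers who share a given signal, that is, one type or the whole population. They face a common price distribution $G$. The seller earns at least $L$ from them.

Suppose she earns more. Then $p_0:=\min\operatorname{supp}G>L$. Let $d=k(p_0)/m(H)>0$. Every $v\in(L,p_0+d)$ gives the buyer a negative payoff, so nobody chooses it. Each price in $[p_0,p_0+d)$ then sells to the same positive mass as $p_0+d$ and is not optimal. This contradicts the definition of $p_0$.

For the second claim, let type $\theta$ choose $v\in[L,\theta]$ with $\Pr(v\ge y)=L/y$ on $(L,\theta]$. Let the seller use $G(p)=m(p)/m(\theta)$ on $[L,\theta]$. All valuations in $[L,\theta]$ yield zero, all prices in $[L,\theta]$ yield $L$, and nothing else does better. ∎

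**Lemma 3.** *Let $L=0$. If an equilibrium has $\Pr(T_y)=0$ for some $y>0$, its payoffs are $(0,0)$. This is always the case when there are finitely many signals.*

*Proof.* We may take $y\le H$. On $T_H$ we have $v>y$ almost surely, so Proposition 1 applies to $T_H$ for every $b$. Choose $b$ with $\lambda(b)>1-\min_{[y,H]}\sigma$. Then (3) contradicts (SH) unless $\Pr(T_H)=0$. Thus nothing of value is traded, and both payoffs, being nonnegative, are zero.

Now suppose there are finitely many signals. After any signal that buyers with $v>0$ generate with positive probability, the seller's maximal revenue is positive, and her price is at least that revenue. Such buyers therefore face prices bounded away from zero, so $\Pr(T_y)=0$ for small $y$. ∎

**Lemma 4.** *Suppose $\theta^2f(\theta)/m(\theta)$ is nonincreasing on $(L,p^*]$. There is a ratio rule $P$ such that $P/m$ is nonincreasing on $(L,H]$, $P(H)=\Pi^*$, and $yZ(y)\le1$ for all $y>L$. Moreover, $pZ(p)=1$ for $dP$-almost every $p$.*

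*Proof.* We iron $\theta^2f(\theta)$ in the manner of Myerson (1981). Let $I=[0,1/L]$, or $I=[0,\infty)$ if $L=0$. Define $D(u)=1-F(1/u)$ on $I$, with $D(0)=0$. Then $D$ vanishes on $[0,1/H]$ and satisfies $D'(1/\theta)=\theta^2f(\theta)$ for $\theta\in(L,H)$. Also $D(u)\le\Pi^*u$, with equality at $1/p^*$.

Let $\hat D$ be the least concave majorant of $D$. It equals $\Pi^*u$ on $[0,1/p^*]$ and is affine on every interval where it exceeds $D$. Call $\theta$ a *contact point* if $\hat D(1/\theta)=D(1/\theta)$. All contact points lie below $H$, and $L$ is one if $L>0$.

At a contact point $\theta>L$, the concave function $\hat D$ touches the differentiable function $D$ from above, so it has the same derivative. Thus $\hat D$ is differentiable, and hence continuously differentiable, in the interior of $I$.

Its derivative there is positive. Indeed, for interior points $u<u'$, the affine function $w\mapsto D(u')+(1-D(u'))w/u'$ majorizes $D$ and is below $1$ at $u$. So $\hat D(u)<1$, while $D$ tends to $1$ at the right end of $I$.

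Set $P(\theta)=\hat D'(1/\theta)$, extended continuously to $L$. This function is nondecreasing and equals $\Pi^*$ on $[p^*,H]$. It equals $\theta^2f(\theta)$ at contact points above $L$ and is locally constant away from contact points. If $L=0$, then $P(0)=0$ because $\hat D$ is bounded. Hence $dP$ is carried by the contact points.

To see that $P/m$ is nonincreasing, take $L<x<y$. If $P(x)=P(y)$, there is nothing to prove. Otherwise let $x'$ be the largest point with $P(x')=P(x)$, and $y'$ the smallest point with $P(y')=P(y)$. Both are contact points, and $x\le x'<y'\le\min\{y,p^*\}$. By the hypothesis,
$$\frac{P(y)}{P(x)}=\frac{y'^2f(y')}{x'^2f(x')}\le\frac{m(y')}{m(x')}\le\frac{m(y)}{m(x)}.$$

Finally, let $\Delta=\hat D-D\ge0$. Substituting $u=1/\theta$ and integrating by parts gives
$$Z(y)=\int_0^{1/y}\Big(1-\frac{\Delta'(u)}{\hat D'(u)}\Big)du=\frac1y-\frac{\Delta(1/y)}{P(y)}+\int_0^{1/y}\Delta\;d\Big(\frac1{\hat D'}\Big).$$
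This holds for $y\in(L,H]$, and for $y=L$ if $P(L)>0$. The last integral vanishes because $\hat D'$ is locally constant where $\Delta>0$. Therefore $yZ(y)\le1$, with equality at contact points. ∎

## B Appendix: Omitted Proofs

### Proof of Theorem 1

Every attainable pair has $u_B\ge0$ and $u_B+u_S\le W^*$. In a first-best equilibrium the seller can earn $\Pi^*$ by always charging $p^*$. This proves necessity.

For sufficiency, let $g(\theta)=\theta^2f(\theta)/m(\theta)$, extended by zero for $\theta\ge H$. Substituting $\theta=y/t$ gives
$$y\int_y^H\frac{f(\theta)}{m(\theta)}\,d\theta=\int_0^1g(y/t)\,dt,$$
which is nonincreasing under Assumption 1. Both parts of Proposition 2 therefore apply, and $(0,W^*)$ and $(W^*-\Pi^*,\Pi^*)$ are attainable. In particular $\Pi^*\le W^*$. By Lemma 2, $(0,L)$ is attainable too. Since $L\le\Pi^*$, the convex hull of these three pairs contains the triangle. ∎

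### Proof of Theorem 2

Assumption 2 has three consequences that we use throughout:

- $m(x)/m(\theta)\le(x/\theta)^n$ for $x\le\theta$.
- $\mathbb E[\theta^{-b}]<\infty$ for $b<\beta$.
- $1-\sigma(v)\to n/(n+1)$ as $v\to0$.

By the last of these, whenever $n<n^*(b)$ there is $y\in(0,H]$ such that
$$1-\sigma(v)<\lambda(b)\quad\text{for all }v\in(0,y].\tag{7}$$

**Part 1.** Use the markdown rule $\Gamma_{r,b}$ with $b=\beta$, $r=n^*(\beta)$ and $v=\theta$. Since $r\le n$, we have $m(x)/m(\theta)\le(x/\theta)^r$ for $x\le\theta$, so Proposition 3(a) gives (BIC). Proposition 3(b), with $g(v)=f(v)/v^{b-1}$ extended by zero, gives (OB). The first best is attained.

If $m(v)=v^n$, use Lemma 1 to choose $b\ge\beta$ with $n^*(b)=n$, and take $r=n$. The function $f(v)/v^{b-1}$ is still nonincreasing, so the same argument applies. By the equality in Proposition 3(a), every type earns zero.

**Part 2.** By continuity, choose $b\in(0,\beta)$ with $n<n^*(b)$, and take $y$ from (7). Suppose an equilibrium with monitoring attains the first best. Then $v=\theta$ and everyone trades. So $T_y$ has positive probability and $\mathbb E[v^{-b}\mathbf 1_{T_y}]<\infty$.

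The buyer can secure zero by not investing, however the signal responds. Thus
$$\mathbb E[p/\theta\mid\theta]\le1-\sigma(\theta)<\lambda(b)$$
for almost every $\theta\le y$. This contradicts (SH).

**Part 3, no trade.** Suppose $n<\min\{n^*(\beta),n_0\}$. There is $b>0$ with $b\le n$, $b<\beta$ and $n<n^*(b)$. If $\beta\le n$, take $b$ slightly below $\beta$. If $\beta>n$, take $b=n$ and use Lemma 1.

In any equilibrium, (2) gives $v\le\theta$ and
$$\mathbb E[v^{-b}\mathbf 1_{T_H}]=\mathbb E\Big[v^{-b}\frac{m(v)}{m(\theta)}\mathbf 1_{\{v>0\}}\Big]\le\mathbb E\big[v^{n-b}\theta^{-n}\mathbf 1_{\{v>0\}}\big]\le\mathbb E[\theta^{-b}]<\infty.$$
Take $y$ from (7). Then (3) contradicts (SH) unless $\Pr(T_y)=0$. By Lemma 3, the payoffs are $(0,0)$.

**Part 3, positive trade.** Suppose $n>n_0$. Then $n>n^*(n)$, so there is $b>n$ with $n^*(b)=n$. Let $\Gamma=\Gamma_{n,b}$ and $h=H/2$. For $\varepsilon\in(0,h/4)$ and $\kappa>0$, use $\omega$ to form three groups.

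- *Efficient buyers* have density $\kappa\theta^{b-1}$ on $[\varepsilon,h]$ and choose $v=\theta$.
- *Small investors* have types in $[h/4,h/2]$, and each is assigned a valuation $v\in(0,\varepsilon)$. The joint density of $(\theta,v)$ is $\kappa\,(4/h)\,v^{b-1}m(\theta)/m(v)$.
- *All other buyers* choose $v=0$ and are assigned the price $H$.

The small investors have mass at most $\kappa N(\varepsilon)$, where
$$N(\varepsilon):=m(h)\int_0^\varepsilon\frac{v^{b-1}}{m(v)}\,dv.$$
This is finite and tends to zero with $\varepsilon$, because $b>n$. The type density of the first two groups is at most a constant times $\kappa$. It is supported on $[\varepsilon,h]$, where $f$ is bounded away from zero. So for each $\varepsilon$ the groups can be formed when $\kappa$ is small.

Efficient buyers receive the markdown rule $\Gamma$. A small investor receives it, applied to his assigned $v$, with probability $q=m(v)/m(\theta)$. The valuations of all buyers who receive the markdown rule thus have density $\kappa v^{b-1}$ on $(0,h]$.

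Let $\rho$ be the restriction of the resulting price measure to $[h/2,h]$. Its mass is $\kappa M$, where $M>0$ depends on neither $\varepsilon$ nor $\kappa$. With the remaining probability $1-q$, a small investor receives a price drawn from $\rho/(\kappa M)$, which he rejects. Choose $\varepsilon$ so that $N(\varepsilon)\le M$, and then choose $\kappa$.

*Buyer optimality.* Efficient buyers satisfy (BIC), as in part 1. A small investor faces $G(x)=q\,\Gamma(x/v)$ on $[0,v]$, where $m(x)/m(\theta)\le q\,(x/v)^n$. Proposition 3(a) therefore rules out downward deviations. On $[v,\theta)$ he faces $G(x)=q\le m(x)/m(\theta)$, and beyond $\theta$ his marginal cost is at least one. This rules out upward deviations. The remaining buyers face the price $H$ and optimally choose zero.

*Seller optimality.* After the recommendation $H$, every price earns zero. After any other recommendation, Proposition 3(b) rules out higher prices, since buyers who reject $p$ also reject them. A lower price attracts new buyers only if $p\in[h/2,h]$ and the new price is below $\varepsilon$. Because $N(\varepsilon)\le M$, this at most doubles sales. It is unprofitable since $2\varepsilon<h/2\le p$.

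The profile is an equilibrium, and the seller's profit in it is positive. ∎
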